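# Intervention, positivity, and a direct proof of the causal minimality condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang and Spirtes proved that the intervention principle entails the causal minimality condition, for finitely many finite-valued variables whose distribution is strictly positive and whose causal structure, defined by interventions, is acyclic. We give a simpler proof of this theorem, with the same hypotheses and conclusion. The proof rests on two equalities that come straight from the definitions. Both are familiar, but together they remove the need to isolate a single superfluous arrow, and with it the auxiliary fact needed to complete the original argument. We then observe that the same proof works whenever each value setting of each variable's direct causes has positive probability, which allows for some deterministic mechanisms. We also shorten the proof of a companion theorem: under strict positivity, if any acyclic structure satisfies the intervention principle, then the structure defined by interventions is the least that does.

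**Keywords** Causal Bayesian network · Causal minimality · Direct cause · Intervention · Markov condition · Positivity

## 1 Introduction

An arrow in a causal graph can be asked to earn its place in two ways. On the interventionist account of causation, it must mark a difference that manipulating one variable can make to another (Pearl 2000; Woodward 2003). According to the *causal minimality condition* (Spirtes et al. 1993), it must be needed to accommodate the actual probability distribution. The first demand concerns what would happen under interventions, and the second concerns what can be observed without them.

Zhang and Spirtes (2011, Theorem 1) connected the two. For an acyclic system of finite-valued variables with a strictly positive distribution, they showed that a graph whose arrows have the interventionist meaning is minimal, provided it obeys the usual rule for calculating the effects of interventions. Gebharter and Schurz (2014) argued in the converse direction, from the Markov and minimality conditions and the availability of suitable intervention variables. Peters et al. (2014) characterized minimality by conditional dependence, and related it to the least graph that predicts interventions correctly.

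Our concern is with the proof of Zhang and Spirtes's theorem. Their argument selects an arrow that is supposedly superfluous and derives a contradiction from it. But a subgraph may omit several arrows into the same variable, and it takes a further step to separate one from the others.

We first give a proof that has no use for this step. It treats all the parents of a variable together, invokes each hypothesis once, and appeals to no lemma. It is the simplest complete proof we know of, and in Sect. 2 we compare it with the alternatives step by step. The original is already short, and we claim a gain in economy, not a new technique.[1]

Second, in Sect. 3, we put the argument to further use. It needs positivity only for the direct causes of each variable, and so covers some deterministic systems. Under strict positivity it also yields a short proof of Zhang and Spirtes's Theorem 4.

[1] Each ingredient has a precedent. The first equality in (1) below is a standard property of causal Bayesian networks (Pearl 2000, Sect. 1.3; see also Bareinboim et al. 2012). Zhang and Spirtes use the second in proving their Theorem 2, on the harmlessness of reasoning with a subgraph, and our final inference occurs in their proof of Theorem 4. Peters et al. (2014, proof of Proposition 7) likewise obtain minimality from the remark that a Markov subgraph of a correct graph remains correct. None of these results is assumed here.

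## 2 A direct proof of the causal minimality condition

We work in Zhang and Spirtes's setting. Let $\mathbf V$ be a finite set of variables, each with finitely many values, and let $P$ be their actual joint distribution. $P$ is *strictly positive* if it gives positive probability to every value setting of $\mathbf V$.

All graphs are directed and have vertex set $\mathbf V$, and a DAG is a graph without directed cycles. A *subgraph* is obtained by deleting arrows, and is *proper* if at least one is deleted. We write $\mathbf{Pa}_K(Y)$ for the set of parents of $Y$ in a graph $K$. Every variable counts as its own ancestor and its own descendant.

One piece of notation will save space. When a variable $Y$ is under discussion and $\mathbf a$ is a setting of some variables that include $\mathbf{Pa}_K(Y)$, we write $\mathbf a_K$ for the restriction of $\mathbf a$ to $\mathbf{Pa}_K(Y)$. Thus $P(Y\mid \mathbf a_K)$ is the distribution of $Y$ given that its parents in $K$ take the values in $\mathbf a$. If there are no such parents, it is $P(Y)$.

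$P$ is *Markov* to a DAG $K$ when each variable is independent of its non-descendants, and hence of any set of them, given its parents. In our notation this reads:

> **Markov Property**: If $\mathbf A$ is a set of non-descendants of $Y$ in $K$ that contains $\mathbf{Pa}_K(Y)$, then $P(Y\mid\mathbf a)=P(Y\mid\mathbf a_K)$ for every setting $\mathbf a$ of $\mathbf A$ with $P(\mathbf a)>0$.

Let $G$ be the graph that represents the causal structure of $\mathbf V$. The condition to be derived is this:

> **Causal Minimality Condition**: There is no proper subgraph of $G$ to which $P$ is Markov.

The premises concern interventions. For each proper subset $\mathbf S$ of $\mathbf V$ and each setting $\mathbf s$ of it, $P_{\mathbf S:=\mathbf s}$ denotes the distribution that would result from forcing $\mathbf S$ to take the values $\mathbf s$. The empty intervention leaves $P$ as it is. The first premise says what the arrows of $G$ mean.

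> **Interventionist Interpretation of Direct Cause (IIDC)**: $X$ is a parent of $Y$ in $G$ just in case there are two settings $\mathbf w,\mathbf w'$ of $\mathbf W=\mathbf V\setminus\{Y\}$, differing only in the value of $X$, such that $P_{\mathbf W:=\mathbf w}(Y)\neq P_{\mathbf W:=\mathbf w'}(Y)$.

The second says how the effects of interventions are calculated.

> **Intervention Principle (IP)**: For every proper subset $\mathbf S$ of $\mathbf V$ and every setting $\mathbf s$,
> $$P_{\mathbf S:=\mathbf s}(\mathbf V\setminus\mathbf S)=\prod_{Y\in\mathbf V\setminus\mathbf S}P(Y\mid\mathbf{Pa}_G(Y))$$
> whenever the factors on the right are defined. Parents that belong to $\mathbf S$ take their values from $\mathbf s$.

Here is Zhang and Spirtes's theorem, with the promised proof.

**Theorem 1** *If $P$ is strictly positive, and the graph $G$ defined by the IIDC is acyclic and satisfies the IP, then the causal minimality condition holds.*

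*Proof* Let $P$ be Markov to a subgraph $H$ of $G$, and take any $Y\in\mathbf V$. The set $\mathbf{Pa}_G(Y)$ contains $\mathbf{Pa}_H(Y)$ and, as $G$ is acyclic, contains no descendant of $Y$ in $H$. So for every setting $\mathbf w$ of $\mathbf W=\mathbf V\setminus\{Y\}$, since $P(\mathbf w_G)>0$, the IP and the Markov property give in turn

$$P_{\mathbf W:=\mathbf w}(Y)=P(Y\mid\mathbf w_G)=P(Y\mid\mathbf w_H).\tag{1}$$

Changing a variable outside $\mathbf{Pa}_H(Y)$ leaves the last term unchanged, so by the IIDC no such variable is a parent of $Y$ in $G$. Hence $H=G$. □

Informally, a Markov subgraph correctly predicts how $Y$ responds when everything else is set by intervention. Its prediction mentions only the parents it has kept, so it must have kept every variable to which $Y$ responds.

What has been saved? The original proof supposes that some arrow $X\to Y$ of $G$ is missing from $H$. It takes settings $\mathbf w,\mathbf w'$ that witness this arrow in the IIDC, with values $x,x'$ for $X$. It then reaches a contradiction through five equalities, which in our notation are

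$$
\begin{aligned}
P_{\mathbf W:=\mathbf w}(Y)&=P(Y\mid\mathbf w_G)=P(Y\mid\mathbf w_H,x)\\
&=P(Y\mid\mathbf w_H,x')=P(Y\mid\mathbf w'_G)=P_{\mathbf W:=\mathbf w'}(Y).
\end{aligned}\tag{2}
$$

The first and fifth come from the IP, and the third from the independence of $Y$ and $X$ given $\mathbf{Pa}_H(Y)$. The second and fourth are immediate if $X$ is the only parent that $Y$ has lost. Otherwise they are still true, but need an argument that the printed proof leaves out.[2]

There are two routine ways to supply it. One is to enlarge $H$ until it lacks only the arrow $X\to Y$. This uses the lemma that the Markov property passes to acyclic supergraphs, which Zhang and Spirtes mention earlier in their paper without proof. The other is to apply the Markov property again, now to all the lost parents together, and to move $X$ into the conditioning set by the rule of weak union (Pearl 1988).

Nor does one escape the extra step by using Proposition 4 of Peters et al. (2014). In the present setting it says that a DAG to which $P$ is Markov is minimal just in case each variable depends on each of its parents given the others (see also Schurz and Gebharter 2016). The direction one would need leads from an arbitrary proper Markov subgraph to a single dispensable parent, which is the very step at issue. After that, the two witnessing interventions must still be compared.

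The proof of Theorem 1 never forms the mixed conditioning set $\mathbf{Pa}_H(Y)\cup\{X\}$, so the step does not arise. The five equalities in (2) become the two in (1), and neither the supergraph lemma nor weak union is needed. There is also no arrow to select, no pair of witnesses to keep track of, and no reductio.[3]

[2] To see that something is needed, let $X$ and $U$ be independent fair bits, and let $Y$ equal their sum modulo 2 with probability 0.9, whatever their values. Take $G$ to be $X\to Y\leftarrow U$ and $H$ to have no arrows. The variables are pairwise independent, so the first, third and fifth equalities in (2) hold. The second fails, since $P(Y=1\mid x,u)$ is 0.1 or 0.9 while $P(Y=1\mid x)=0.5$. This is no counterexample to the theorem, as $P$ is not Markov to $H$. It shows that the IP and the one independence cited do not suffice for (2).

[3] Zhang and Spirtes remark, without giving a statement, that their result extends to continuous variables. Here is one such extension. Let the variables be real-valued with a strictly positive Lebesgue density, read the IP and the Markov property as holding almost everywhere, and suppose each map $\mathbf w\mapsto P_{\mathbf W:=\mathbf w}(Y)$ is weakly continuous. Then (1) holds for almost all $\mathbf w$. Shifting a coordinate outside $\mathbf{Pa}_H(Y)$ by any fixed amount therefore leaves $P_{\mathbf W:=\mathbf w}(Y)$ unchanged for almost all $\mathbf w$, and by continuity for all. The proof ends as before.

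## 3 Determinism and the least causal structure

Strict positivity excludes deterministic mechanisms, and it cannot simply be dropped. In Zhang and Spirtes's example, $X$ is a fair switch, $Y$ copies $X$, and the chance that $Z$ is on depends on whether both are on. Each of $X$ and $Y$ is a direct cause of $Z$. Yet $X$ and $Y$ never actually disagree, so either arrow into $Z$ can be deleted without violating the Markov property.

Now change the example so that $Z$ merely copies $Y$. This system has two deterministic mechanisms, but neither arrow in $X\to Y\to Z$ can be deleted. What accounts for the difference? In the first system some settings of the parents of $Z$ never occur, and that is the only way in which a failure of positivity can interrupt our proof.

**Theorem 2** *Suppose the graph $G$ defined by the IIDC is acyclic and satisfies the IP. If, for each $Y\in\mathbf V$, every setting of $\mathbf{Pa}_G(Y)$ has positive probability, then the causal minimality condition holds.*

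*Proof* The proof of Theorem 1 used strict positivity only to obtain $P(\mathbf w_G)>0$, which is now assumed. □

The original argument, once completed, can be made to yield this too. The weaker hypothesis is worth isolating because the shape of the graph sometimes reduces it to a condition on single variables.

**Corollary 3** *Suppose the graph $G$ defined by the IIDC is acyclic and satisfies the IP, and $P$ is Markov to $G$. If every value of every variable has positive probability, and no two parents of the same variable have a common ancestor, then the causal minimality condition holds.*

*Proof* Let $x_1,\dots,x_k$ be any values of the parents $X_1,\dots,X_k$ of a variable. By Theorem 2 it suffices to show that $P(x_1,\dots,x_k)>0$. Let $\mathbf A_i$ be the set of ancestors of $X_i$, and extend $x_i$ to a setting $\mathbf a_i$ of $\mathbf A_i$ with $P(\mathbf a_i)>0$. The sets $\mathbf A_i$ are disjoint, so these settings combine into one setting $\mathbf a$ of their union.

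List the union with parents before children. The predecessors of a variable $Z$ in the list include its parents and none of its descendants. Suppose their values in $\mathbf a$ have positive joint probability. By the Markov property, the probability of $Z$'s value given them equals its probability given the parents of $Z$. This is positive, because $Z$ and its parents lie in a single $\mathbf A_i$. By induction along the list, $P(\mathbf a)>0$. □

So in such structures determinism does not threaten minimality. The switch example escapes the corollary because $X$ is an ancestor of both parents of $Z$.

We return, finally, to strictly positive distributions. Say that a DAG $K$ *satisfies the IP* if the principle holds with $K$ in place of $G$. Zhang and Spirtes's Theorem 4 identifies the least such DAG. They prove it by two arguments by contradiction, the second of which chooses a minimal structure and deletes an arrow from it. Here too it is quicker to treat all the parents at once.

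**Theorem 4** *Suppose $P$ is strictly positive and some DAG satisfies the IP. Then the graph $G$ defined by the IIDC is acyclic, satisfies the IP, and is a subgraph of every DAG that satisfies the IP.*

*Proof* Let $K$ be any DAG that satisfies the IP. For each $Y$ and each setting $\mathbf w$ of $\mathbf W=\mathbf V\setminus\{Y\}$,

$$P_{\mathbf W:=\mathbf w}(Y)=P(Y\mid\mathbf w_K).$$

The right side depends only on $\mathbf w_K$. So by the IIDC, $G$ is a subgraph of $K$, and in particular is acyclic.

The left side depends only on $\mathbf w_G$, since by the IIDC the other variables can be changed one at a time without altering it. Hence $P(Y\mid\mathbf w_K)$ is the same for all $\mathbf w_K$ that extend a given $\mathbf w_G$, and so equals their weighted average, $P(Y\mid\mathbf w_G)$. The products in the IP for $K$ and for $G$ thus agree factor by factor, and $G$ satisfies the IP. □

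## 4 Conclusion

For finite acyclic systems with a strictly positive distribution, the causal minimality condition follows from the IIDC and the IP by two equalities. The IP identifies a variable's response to interventions on all the others with its distribution given its direct causes. The Markov property identifies that distribution with the one given by any Markov subgraph. The subgraph therefore cannot have left out a direct cause.

The proof also shows how little of the premises is at work. It uses the IP only for interventions that leave a single variable free. It uses the IIDC in one direction only, namely that every arrow marks a difference some intervention can make. And it uses positivity only to ensure that every setting of a variable's direct causes can actually occur.
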